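\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{Q}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\codim}{\operatorname{codim}}

\begin{document}

\title[Iterated Partial Contact Curve Reduction]{Iterated Partial Contact Curve Reduction of Polynomial Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A partial contact curve reduction of a contact sub-connection can itself be reduced, in directions that depend on the first curve. We ask which systems can be linearized by repeating this process. We consider autonomous sub-connections whose coefficients $p^1,\ldots,p^r$ are polynomials of order $k$ and odd degree $d\geq 3$. Suppose that the singular locus of their principal forms has large codimension in terms of $d$, $k$ and $r$. Then, whatever the lower terms, iterated reduction turns the $p^a$ into contact coordinates on an open set of jets, which can be placed over any given state. Hence a generic sub-connection of this kind with enough controls is flat on a nonempty open set, although no single reduction linearizes it. The open set need not be dense, and even degrees require an additional real hypothesis. In degree two, for abelian groups and under a transversality assumption, we give a necessary and sufficient condition for flatness.
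\end{abstract}

\maketitle
\tableofcontents

\section{Control Theory Background}

\subsection{Introduction}
A nonlinear control system sometimes becomes linear when some of its variables are treated as known functions of time. Cascade feedback linearization, introduced by Vassiliou \cite{V}, makes this idea geometric. A system with symmetry and a linearizable quotient is first written as a \textit{contact sub-connection}. Some contact coordinates are then frozen along an arbitrary curve, which is called a \textit{partial contact curve reduction}. The system is \textit{cascade feedback linearizable} (CFL) if what remains is \textit{extended static feedback linearizable} (ESFL), that is, linearizable by a time-dependent static feedback transformation.

For one-dimensional groups, Klotz \cite[Theorems 17 and 18]{K} found an obstruction to this last step in terms of a truncated Euler operator, as well as a class of systems for which the step succeeds. His conditions are restrictive, and they suggest that the method applies only to very special systems. However, a reduced sub-connection is again a sub-connection. We may therefore change its contact coordinates, in a way that depends on the frozen curve, and reduce again. This leads to our question: \textit{are the systems that can be linearized by repeated reduction exceptional, or are they typical?}

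For polynomial systems of fixed odd degree, order and group dimension, we show that they are typical once there are enough controls. The linearization is local, on an open set of jets. Its conclusion is stronger than flatness, since the coefficients of the sub-connection themselves become contact coordinates.

The rest of Section 1 introduces the systems and discusses earlier work. Section 2 defines iterated reduction and proves two lemmas. Section 3 gives necessary conditions, followed by the main results, Theorems \ref{main} and \ref{odd}. Theorem \ref{quadratic} then gives an exact criterion for flatness of transversal quadratic sub-connections with abelian group.

\subsection{Polynomial Contact Sub-connections}
We write $z=(z^1,\ldots,z^m)$ for a curve in $\R^m$, $z_l$ for the jet coordinates representing its $l$th derivative, and $D_t$ for the total derivative. Functions on $J^\infty(\R,\R^m)$ depend on finitely many coordinates. Fix integers $k\geq1$, $r\geq 1$ and $d\geq2$.

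\begin{defn}
Let $G$ be an $r$-dimensional Lie group with a basis $R_1,\ldots,R_r$ of right invariant vector fields. Let $p=(p^1,\ldots,p^r)$ be polynomials of degree at most $d$ in $z_0,\ldots,z_k$, with constant real coefficients. The associated \textbf{polynomial contact sub-connection} $\cH_G$ is the system
\begin{equation}\label{HG}
\dot z_l=z_{l+1}\quad(0\leq l<k),\qquad \dot g=\sum_{a=1}^r p^a(z_0,\ldots,z_k)\,R_a(g)
\end{equation}
on $J^k(\R,\R^m)\times G$, with control $z_k$.
\end{defn}

\begin{defn}
Let $p^{[d]}$ be the homogeneous part of $p$ of degree $d$. The \textbf{principal forms} of $p$ are $F(u)=p^{[d]}(0,\ldots,0,u)$. Their \textbf{singular locus} is the cone
\[
S_F=\{u\in\CC^m:\operatorname{rank}dF(u)<r\}.
\]
\end{defn}

The number $\codim S_F$ is the rank used by Birch \cite{B2}. Generic forms define a smooth complete intersection, so that $S_F\cap\{F=0\}=\{0\}$. In that case $\dim S_F\leq r$, and hence
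\begin{equation}\label{generic}
\codim S_F\geq m-r.
\end{equation}
We will return to the following examples.

\begin{ex}\label{fermat}
Take $G=\R$ and $\dot\epsilon=\sum_{i=1}^m(z^i_k)^d$. Here $\codim S_F=m$.
\end{ex}

\begin{ex}\label{cubic}
Take $G=\R$ and $\dot\epsilon=\sum_{i=1}^4(\dot z^i)^3+V(z)$, where $V$ is any polynomial of degree at most three.
\end{ex}

\begin{ex}\label{nosym}
The system
\[
\dot x=u,\qquad \dot x'=P(x,x',u),\qquad x,u\in\R^m,\quad x'\in\R^r,
\]
with $P$ polynomial of degree $d$, need not have any symmetry. It is the equation $p=0$ for $z=(x,x')$ and $p=P(x,x',\dot x)-\dot x'$.
\end{ex}

\subsection{Flat Control Systems}
A formal solution of a control system is specified by a time, a state, and the values of all derivatives of the controls.

\begin{defn}\cite{FLMR}
A control system is \textbf{flat} on an open set of formal solutions if there are functions $y$ on this set such that $t,y,D_ty,D_t^2y,\ldots$ form a coordinate system, in which each state and control is a function of finitely many coordinates. We call $y$ a \textbf{flat output}.
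\end{defn}

Flat systems are explicitly integrable and dynamic feedback linearizable \cite[Section 2]{CKV}. Hilbert \cite{Hi} showed that $\dot\epsilon=\ddot z^2$ is not flat. Sluis \cite{S} and Rouchon \cite{R} proved that the velocity sets of a flat system are ruled, and Rouchon deduced that flatness is not generic among smooth systems. In the other direction, control-affine systems with one more state than controls \cite{CLM}, and driftless systems with two more states than controls \cite{MR}, are flat at generic points under the appropriate controllability assumption. Recent criteria based on prolongations and triangular forms are surveyed and extended by Hartl \cite{Ha}. Clelland, Klotz and Vassiliou \cite{CKV} proved that a CFL sub-connection has a static feedback linearizable partial prolongation, and their method was applied to a surface vessel in \cite{KV}. We know of no earlier flatness theorem for generic polynomial systems of arbitrary odd degree and order.

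Our closest precedents come from other subjects. Gromov \cite[2.3.8]{G} showed that a generic underdetermined \textit{linear} differential operator has a differential right inverse. Our results give a local analogue for polynomial ordinary differential operators, and they also parametrize the solutions. Morin \cite{M} proved that a general hypersurface of low degree in many variables is unirational, and Harris, Mazur and Pandharipande \cite{HMP} extended this to all smooth hypersurfaces of sufficiently low degree. We borrow their idea of lowering the degree by means of a large linear subspace. The new difficulty is that our subspaces move with time, so the conditions on them are differential equations, and these must be solved without integration.

When $p$ depends on $z_k$ alone, one can freeze the parameters of a ruling and be left with a linear system. This is a classical device for Monge equations with constant coefficients. It does not handle nonlinear terms of lower order, which are allowed here.

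\section{Geometry of Iterated Reductions}

\subsection{Iterated Partial Contact Curve Reduction}
We divide the dependent variables into \textit{frozen} variables $x$ and \textit{active} variables $w$. At the start, all variables are active.

\begin{defn}\label{iterated}
An \textbf{iterated reduction} is a finite sequence of steps of the following two kinds:
\begin{enumerate}
\item replace $w$ by $Mw+c$, where the invertible matrix $M$ and the vector $c$ are Nash (analytic and algebraic) functions of finitely many jet coordinates of $x$;
\item declare some of the active variables to be frozen.
\end{enumerate}
All coefficients must be defined on a common nonempty open set $U$ of jets of the variables $y$ that are frozen at the end. The reduction \textbf{straightens} $p$ if the variables that are active at the end are $p^1,\ldots,p^r$.
\end{defn}

The inverse of a step of the first kind is a step of the same kind. Thus a straightening identifies an open set $\Omega\subset J^\infty(\R,\R^m)$ with $U\times\{\text{all jets of }p\}$, and we say that $p$ is straightened \textit{on} $\Omega$. Every step is affine in the active variables, so the inverse map has the form
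\begin{equation}\label{inverse}
z=a(y,\dot y,\ldots)+b(y,\dot y,\ldots)\,p.
\end{equation}
Substituting any function $f(t)$ for $p$ in (\ref{inverse}) gives the general solution in $\Omega$ of the equation $p(z,\dot z,\ldots,z^{(k)})=f(t)$.

\begin{prop}\label{consequences}
Suppose that $p$ is straightened on $\Omega$, and that $m>r$. Then the following hold for every $r$-dimensional Lie group $G$.
\begin{enumerate}
\item The system $p=0$ is flat in $\Omega$, with flat output $y$.
\item $\cH_G$ is flat on $\Omega\times G$, with flat output $(g,y)$.
\item After finitely many partial prolongations and static feedback transformations of its base, $\cH_G$ is CFL.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), put $p=0$ in (\ref{inverse}). For (2), the $R_a$ form a frame, so (\ref{HG}) expresses $p$ in terms of $g$ and $\dot g$ and imposes no condition on the curve $g(t)$. Formula (\ref{inverse}) then gives $z$.

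For (3), keep the active variables at order $k$. Before each step $w\mapsto Mw+c$, prolong the frozen variables to order at least $k$ plus the order of $M$ and $c$. The prolonged step then takes states to states, so it is a static feedback transformation between Brunovsk\'y normal forms. At the end, the $p^a$ are contact coordinates of order zero. Reduction along $y$ leaves the equations $\dot g=\sum p^a_0R_a(g)$ and $\dot p_l=p_{l+1}$ for $l<k$. This is the contact system on $J^{k+1}(\R,G)$.
\end{proof}

\subsection{Model Systems}
Our aim is to remove the terms of $p$ one layer at a time.

\begin{defn}
A monomial $w^{i_1}_{l_1}\cdots w^{i_e}_{l_e}$ in the active variables has \textbf{weight} $\omega=l_1+\cdots+l_e$ and \textbf{type} $(e,\omega)$. Only monomials with all $l_j\leq k$ will occur. We order their types by
\[
(1,0)<\cdots<(1,k)<(2,0)<\cdots<(2,2k)<(3,0)<\cdots.
\]
A polynomial has type at most $\theta$ if all of its nonconstant monomials do.
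\end{defn}

If $\alpha$ is a function of the frozen jets, then
\begin{equation}\label{symbol}
D_t^l(\alpha w)=\alpha w_l+\text{terms of smaller weight}.
\end{equation}
Hence the part of highest type transforms without any derivative of $\alpha$, and removing it is an \textit{algebraic} problem. We now construct model systems near which each of these problems has a simple real solution.

Let $\xi(t)$ be a polynomial curve in the frozen variables, which we call the \textit{base curve}. Let $\eta$ be a parameter with $D_t\eta=0$. Denote by $\cO$ the ring of germs of Nash functions of $\eta$ and finitely many frozen jet coordinates, at $\eta=0$ and the jet of $\xi$ at $t=0$. Reduction along the base curve,
\[
f\longmapsto\bar f(t)=f\bigl(0,j^\infty\xi(t)\bigr),
\]
is a ring homomorphism that takes $D_t$ to $d/dt$. We apply it to polynomials over $\cO$ coefficient by coefficient.

\begin{lem}\label{model}
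For each type $\theta$ there are an integer $n_\theta$ and an $r$-tuple $q_\theta$ of real polynomials in $w_0,\ldots,w_k\in\R^{n_\theta}$, of type at most $\theta$ and without constant terms, with the following property.

Take any frozen variables and any base curve. Let $q\in\cO[w_0,\ldots,w_k]^r$ have type at most $\theta$ and satisfy $\bar q=q_\theta$. Then $q$ can be straightened by steps as in Definition \ref{iterated} that depend on $\eta$. Each newly frozen variable vanishes when $w=0$. The coefficients of the steps are germs at $\eta=0$ and at the base curve, extended by zero in the newly frozen variables.
\end{lem}

\begin{proof}
We use induction on $\theta$. For $\theta=(1,0)$, take $n_\theta=r$ and $q_\theta=w_0$. Then $q=Mw_0+c$, where $\bar M$ is the identity matrix, so one step suffices.

Now let $\theta=(e,\omega)$ have predecessor $\theta'$, and let $w$ denote the variables of $q_{\theta'}$. Factor each monomial $\mu$ of type $\theta$ in $w$ as
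\[
\mu=w^{i(\mu)}_l\cdot\nu(\mu)
\]
by taking out a factor of highest order. The order $l$ equals $\omega$ minus the weight of the cofactor $\nu=\nu(\mu)$, so we may write $l=l(\nu)$. Introduce a new variable $v^{a\nu}$ for each $1\leq a\leq r$ and each cofactor $\nu$ that occurs. In the variables $(w,v)$, define
\begin{equation}\label{qtheta}
q^a_\theta=q^a_{\theta'}(w)+\sum_\nu v^{a\nu}_{l(\nu)}\,\nu .
\end{equation}

Let $q$ have type at most $\theta$, with $\bar q=q_\theta$. We substitute
\begin{equation}\label{shear}
v^{a\nu}=\tilde v^{a\nu}+\sum_{\mu:\ \nu(\mu)=\nu}\alpha^{a\mu}\,w^{i(\mu)},
\end{equation}
with $\alpha^{a\mu}\in\cO$ to be determined, and freeze $\tilde v$ with base curve zero. This does not increase the order in the active variables. Terms containing $\tilde v$ or its derivatives have degree less than $e$ in $w$. By (\ref{symbol}), terms containing a derivative of $\alpha$ also have type less than $\theta$. The part of type $\theta$ of the new $q^a$ is therefore
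\[
\sum_\mu\Phi^{a\mu}(\alpha)\,\mu ,
\]
where the $\Phi^{a\mu}$ are polynomials over $\cO$ in the undifferentiated unknowns $\alpha$. They are computed from the part of $q^a$ of type $\theta$ by putting $\tilde v=0$ and treating $\alpha$ as constant. From (\ref{qtheta}) we obtain the polynomial identities
\begin{equation}\label{Phi}
\bar\Phi^{a\mu}(\alpha)=\alpha^{a\mu}.
\end{equation}

In particular, at the base point $\Phi$ is the identity map. The implicit function theorem gives Nash germs $\alpha^{a\mu}\in\cO$ with $\Phi(\alpha)=0$, and with this choice the new $q$ has type at most $\theta'$. Reducing the equation $\Phi(\alpha)=0$ along the base curve and using (\ref{Phi}), we find $\bar\alpha=0$. Hence all the $D_t^j\alpha$ reduce to zero as well. The new $q$ therefore reduces to $q_\theta(w,0)=q_{\theta'}(w)$, and the induction hypothesis applies. Finally, (\ref{shear}) shows that $\tilde v=0$ when $(w,v)=0$.
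\end{proof}

Counting the cofactors gives
\[
n_\theta\leq n_{\theta'}+r\binom{(k+1)n_{\theta'}+e-2}{e-1}.
\]
From now on, let $q^\circ$ and $n$ denote $q_\theta$ and $n_\theta$ for the type $\theta=(d-1,k(d-1))$. Put
\begin{equation}\label{constants}
\begin{aligned}
n'&=(k+1)n+1, & N&=r\binom{n'+d-2}{d-1},\\
h&=r\binom{(k+1)N+d-1}{d}, & m_0&=N(h+1).
\end{aligned}
\end{equation}
These numbers depend only on $d$, $k$ and $r$. For fixed $d$ and $k$, they are bounded by polynomials in $r$.

\subsection{Subspaces with Arbitrary Polar Forms}
The next lemma will let us find the model $q^\circ$ inside a given system. It is a version, for several forms, of a fact used in the study of hypersurfaces of low degree: a base-point-free linear system in many variables restricts to a complete linear system on a general small subspace (compare \cite{HMP}). Let $\mathcal S$ be the space of $r$-tuples of forms of degree $d-1$ on $\R^{n'}$, so that $\dim\mathcal S=N$.

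\begin{lem}\label{polar}
Let $\Lambda\subset\R^m$ be a subspace with $\dim\Lambda\geq N$ and $\Lambda_\CC\cap S_F=\{0\}$. Then there is an injective linear map $\phi:\R^{n'}\to\Lambda$ such that the map
\begin{equation}\label{onto}
\R^m\longrightarrow\mathcal S,\qquad u\longmapsto\bigl(s\mapsto dF(\phi s)\,u\bigr),
\end{equation}
is surjective.
\end{lem}

\begin{proof}
We first work over $\CC$. Surjectivity fails exactly when some nonzero $T=(T_1,\ldots,T_r)\in\mathcal S_\CC^*$ satisfies
\begin{equation}\label{bad}
\sum_aT_a(\partial_iF^a\circ\phi)=0,\qquad 1\leq i\leq m.
\end{equation}
Fix $T$. Powers of linear forms span the forms of degree $d-1$. We can therefore choose linear coordinates $s_j$ on $\CC^{n'}$ such that the numbers $c_a=T_a(s_1^{d-1})$ are not all zero. Write $\phi(s)=\sum s_jv_j$ and fix $v_2,\ldots,v_{n'}$. Then (\ref{bad}) becomes
\[
\sum_ac_a\,\partial_iF^a(v_1)+(\text{terms of degree less than }d-1\text{ in }v_1)=0.
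\]
The leading forms have no common nonzero zero in $\Lambda_\CC$, because $\Lambda_\CC\cap S_F=\{0\}$. So the set of solutions $v_1$ has no points at infinity, and it is finite.

It follows that the pairs $([T],\phi)$ satisfying (\ref{bad}) form a variety of dimension at most
\[
(N-1)+(n'-1)\dim\Lambda<n'\dim\Lambda .
\]
Its projection lies in a proper subvariety of $\operatorname{Hom}(\CC^{n'},\Lambda_\CC)$, and some real $\phi$ lies outside this subvariety. This $\phi$ is injective, since every form in the image of (\ref{onto}) is invariant under translation by $\ker\phi$.
\end{proof}

\section{Linearization of Polynomial Sub-connections}

\subsection{Necessary Conditions}
We first show that a single reduction almost never suffices.

\begin{prop}\label{notCFL}
Let $d\geq3$, and suppose that $dF(v)\neq0$ for every real $v\neq0$. Then there are no Brunovsk\'y coordinates on an open subset of $J^k(\R,\R^m)$ in which the reductions of $\cH_G$ along generic partial contact curves are ESFL. That is, $\cH_G$ is not CFL with respect to $G$.
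\end{prop}

\begin{proof}
An extended static feedback transformation preserves $t$ and the derived flag. The $(k-1)$st derived system of the contact system on $J^k$, together with $dt$, has first integrals $t$ and $z_0$. Hence any other Brunovsk\'y coordinates arise by prolonging a change of variables $z=\varphi(t,x,w)$. Suppose that $x$ is frozen, and put $v=\partial\varphi/\partial w^1$. This is a nonzero vector that depends only on $(t,z_0)$.

At a fixed time and state, the velocities of an ESFL system form an open subset of an affine space. So if the generic reduction is ESFL, then $p$ is affine in $w_k$. Consequently $p(z_0,\ldots,z_k+\lambda v)$ is affine in $\lambda$ on an open subset of $J^k$. Fix $t,z_0,\ldots,z_{k-1}$, and take the part of degree $d-2$ in $z_k$ of the coefficient of $\lambda^2$. In terms of the polarization of $F$, we obtain $F(v,v,u,\ldots,u)=0$ for all $u$. Since $d\geq3$, differentiation at $u=v$ gives $dF(v)=0$, which is a contradiction.
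\end{proof}

The hypothesis holds for generic $F$. The next obstruction applies to every method of linearization. It is the ruled manifold criterion, and we recall its proof.

\begin{prop}\label{ruled}\cite{S,R}
If $\cH_G$ is flat on a nonempty open set, then at some point of this set there is a real $v\neq0$ such that $p(z_0,\ldots,z_{k-1},z_k+\lambda v)$ is affine in $\lambda$.
\end{prop}

\begin{proof}
Write the state as $\psi(t,y_0,\ldots,y_j)$ in terms of a flat output, with $j$ minimal, and choose a point where $\partial\psi/\partial y_j\neq0$. As $y_{j+1}$ varies, the time and state stay fixed, while the velocity $D_t\psi$ varies as a nonconstant affine function. By (\ref{HG}), the graph of $z_k\mapsto p$ then contains a segment through the chosen point.
\end{proof}

This criterion limits any general theorem in three ways.

\begin{cor}\label{limits}
\leavevmode
\begin{enumerate}
\item For even $d$, Example \ref{fermat} is nowhere flat, however large $m$ is.
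\item For odd $d$, Example \ref{fermat} is nowhere flat in the region where all $z^i_k>0$.
\item If $m\leq r(d-1)$ and $p$ is generic, then $\cH_G$ is nowhere flat.
\end{enumerate}
\end{cor}

\begin{proof}
In Example \ref{fermat}, the coefficient of $\lambda^2$ is $\binom d2\sum_i(z^i_k)^{d-2}(v^i)^2$. It is positive definite in $v$ on a dense open set in case (1), and throughout the region in case (2).

For (3), the coefficients of $\lambda^2,\ldots,\lambda^d$ are $r(d-1)\geq m$ forms in $v$. At the origin of $J^k$ they are generic, so they have no common zero in $\CC\mathbb P^{m-1}$. The same is then true on a dense Zariski open subset of $J^k$.
\end{proof}

\subsection{Sufficiency for Many Controls}
We can now prove the main results.

\begin{thm}\label{main}
Let $d\geq2$, and let $N=N(d,k,r)$ be as in (\ref{constants}). Suppose that there is a subspace $\Lambda\subset\R^m$ with $\dim\Lambda\geq N$ such that
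\begin{enumerate}
\item $p^{[d]}(z_0,\ldots,z_k)=0$ whenever $z_0,\ldots,z_k\in\Lambda$, and
\item $\Lambda_\CC\cap S_F=\{0\}$.
\end{enumerate}
Then $p$ can be straightened on a nonempty open set $\Omega$. Given any values of $z_0,\ldots,z_{k-1}$, one can choose $\Omega$ to contain a formal solution of $p=0$ with these initial values.
\end{thm}

\begin{proof}
\textbf{Step 1: Rescaling.} Take $\phi$ from Lemma \ref{polar}, and let $C$ be a complement to its image in $\R^m$. Since $F$ vanishes on $\Lambda$, the map (\ref{onto}) annihilates the image of $\phi$. Its restriction to $C$ is therefore surjective.

For $\eta\neq0$, use $t/\eta^2$ as the new time and make the constant linear change of variables $z=\eta^{-2}(\phi X+\eta Y)$, with $X\in\R^{n'}$ and $Y\in C$. Taking jets of $X$ and $Y$ with respect to the new time, we have
\begin{equation}\label{scaling}
z_l=\eta^{-2-2l}(\phi X_l+\eta Y_l).
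\end{equation}
The change of time only multiplies jet coordinates by constants, so it does not affect Definition \ref{iterated}. We denote the new time by $t$ again.

A monomial of $p$ of type $(e,\omega)$ acquires the factor $\eta^{-2(e+\omega)}$. Here $e+\omega\leq d(k+1)$, with equality only for the monomials of $F(z_k)$. Since $F(\phi X_k)=0$, it follows that
\begin{equation}\label{q}
q:=\eta^{2d(k+1)-1}\,p=dF(\phi X_k)\,Y_k+\eta\,E,
\end{equation}
where $E$ is a polynomial in $\eta$ and the $k$-jets of $X$ and $Y$. By hypothesis (1), $q$ has degree at most $d-1$ in the jet of $X$, for every $\eta$.

\textbf{Step 2: Producing the model.} Since $n'=(k+1)n+1$, we may label the components of $X$ as $X^*$ and $X^{ij}$, with $1\leq i\leq n$ and $0\leq j\leq k$. Freeze $Y$ and $X^*$, and put $\tau=X^*_{k-1}$. Next make the substitution
\[
X^{i0}=w^i,\qquad X^{ij}=\tilde X^{ij}+\tau^jw^i\quad(1\leq j\leq k),
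\]
and freeze the $\tilde X^{ij}$. Now $q$ is a polynomial of degree at most $d-1$ in $w_0,\ldots,w_k$. Its coefficients are polynomials in $\eta$ and the frozen jets.

Choose the base curve
\[
X^*=t^k/k!,\qquad \tilde X^{ij}=0,\qquad Y=\chi(t),
\]
with $\chi$ still to be determined. Along this curve $\tau=t$, and
\begin{equation}\label{wronskian}
\bar X^*_k=1,\qquad \bar X^{ij}_k=\sum_{l=0}^k\binom kl\,(t^j)^{(k-l)}\,w^i_l .
\end{equation}
The Wronskian of $1,t,\ldots,t^k$ is a nonzero constant. Hence each $w^i_l$ is a linear combination of $\bar X^{i0}_k,\ldots,\bar X^{ik}_k$ with coefficients in $\R[t]$. Substitute these combinations into $q^\circ$, and use powers of $\bar X^*_k=1$ to make the result homogeneous of degree $d-1$. This produces a polynomial curve $t\mapsto\Gamma_t\in\mathcal S$ such that
\[
\Gamma_t(\bar X_k)=q^\circ(w_0,\ldots,w_k).
\]
By the surjectivity in Step 1, there is a polynomial curve $\chi$ in $C$ with
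\[
dF(\phi s)\,\chi^{(k)}(t)=\Gamma_t(s)\ \text{ for all }s,\qquad \chi^{(l)}(0)=0\ \text{ for }l<k.
\]
With this choice, (\ref{q}) gives $\bar q=q^\circ$.

Lemma \ref{model} now straightens $q$. Only finitely many germs occur in the steps, so they are all defined for small $\eta$ on one neighborhood of the jet of the base curve. For any small $\eta\neq0$ we obtain a straightening of $q$, and hence of its constant multiple $p$.

\textbf{Step 3: Prescribing the state.} Let $\zeta$ be the jet at $t=0$ of the curve $X^*=t^k/k!$, $X^{ij}=0$, $Y=\chi$. Its components of order less than $k$ vanish. On this curve $w=0$, so all the frozen variables follow the base curve. The change of variables is thus defined on a neighborhood $\mathcal W$ of $(\eta,\text{jet})=(0,\zeta)$. Since $q^\circ$ has no constant term, every $D_t^jq$ vanishes at $(0,\zeta)$.

At this point $\phi X_k$ is a nonzero vector of $\Lambda$. The matrix $dF(\phi X_k)$ has rank $r$ by hypothesis (2), and it annihilates the image of $\phi$. Hence $\partial q/\partial Y_k$ has rank $r$. We can therefore solve the equations $q=0$, $D_tq=0,\ldots$ successively for the derivatives of orders $k,k+1,\ldots$ of $r$ components of $Y$. The solutions depend continuously on $\eta$ and on the remaining coordinates.

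By (\ref{scaling}), prescribing $z_0,\ldots,z_{k-1}$ assigns values of size $O(\eta)$ to $X_l$ and $Y_l$ for $l<k$. Give all the other free coordinates their values at $\zeta$. The resulting formal solution tends to $\zeta$ in each coordinate as $\eta\to0$, so it lies in $\mathcal W$ for small $\eta$.
\end{proof}

In odd degree, the subspace $\Lambda$ always exists when $\codim S_F$ is large. This rests on the real case of Birch's theorem on forms of odd degree \cite{B1}, which has a well-known topological proof.

\begin{thm}\label{odd}
Let $d\geq3$ be odd, and let $m_0=m_0(d,k,r)$ be as in (\ref{constants}). If $\codim S_F\geq m_0$, then the conclusions of Theorem \ref{main} hold, whatever the remaining terms of $p$ may be.

In particular, suppose that $m\geq m_0+r$ and that $F$ defines a smooth complete intersection over $\CC$, as it does generically. Then, for every $r$-dimensional Lie group $G$ and every state of $\cH_G$, the system $\cH_G$ is flat near some formal solution through that state. The flat output does not depend on $t$.
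\end{thm}

\begin{proof}
A generic real subspace $\Lambda'\subset\R^m$ of dimension $m_0$ satisfies $\Lambda'_\CC\cap S_F=\{0\}$. Identify $\Lambda'$ with $\R^N\otimes\R^{h+1}$. For $s\in\R^{h+1}$, consider
\[
p^{[d]}(w_0\otimes s,\ldots,w_k\otimes s)
\]
as an $r$-tuple of forms in $w_0,\ldots,w_k\in\R^N$. It has $h$ coefficients, and each is a form of odd degree $d$ in $s$. By the Borsuk--Ulam theorem, every continuous odd map from the $h$-sphere to $\R^h$ has a zero. So these coefficients vanish simultaneously at some $s\neq0$, and Theorem \ref{main} applies to $\Lambda=\R^N\otimes s$. The second assertion follows from (\ref{generic}) and Proposition \ref{consequences}.
\end{proof}

The theorem also applies to systems without symmetry.

\begin{cor}
In Example \ref{nosym}, let $d\geq3$ be odd. Suppose that the singular locus of the forms $P^{[d]}(0,0,u)$ has codimension at least $m_0(d,1,r)$, as is the case for generic $P$ when $m\geq m_0(d,1,r)+r$. Then, at every state, there is a jet of controls near which the system is flat, with an algebraic flat output that does not depend on $t$.
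\end{cor}

\begin{proof}
The principal forms of $p=P(x,x',\dot x)-\dot x'$ are the forms $P^{[d]}(0,0,u)$, regarded as forms on $\R^{m+r}$. This does not change the codimension of their singular locus. Apply Theorem \ref{odd} and Proposition \ref{consequences}(1).
\end{proof}

\begin{remark}
For complex systems, parity plays no role. The same proofs apply with holomorphic algebraic germs, and the Borsuk--Ulam theorem is replaced by the fact that $h$ forms have a common zero in $\CC\mathbb P^h$.
\end{remark}

Particular systems can need far fewer controls, especially if we ask only for flatness and discard total derivatives. Consider Example \ref{cubic}, and substitute
\[
z=(x^1+w,\ x^1-w,\ x^2+w',\ x^2-w').
\]
Freeze $x^1$ and $x^2$, and work where $\rho=\dot x^1$ and $\sigma=-\dot x^2$ are positive. Then
\[
p=2\rho^3-2\sigma^3+6\rho\,\dot w^2-6\sigma\,(\dot w')^2+V.
\]
To remove the terms of type $(2,2)$, put $\alpha=\sqrt{\rho/\sigma}$ and $w'=x^3+\alpha w$, and freeze $x^3$. With $W=-6\sigma\alpha\,(\dot\alpha w^2+2\dot x^3w)$, a direct calculation gives
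\[
D_t(\epsilon-W)=2\rho^3-2\sigma^3-6\sigma(\dot x^3)^2+12\alpha D_t(\sigma\dot x^3)\,w+6\alpha D_t(\sigma\dot\alpha)\,w^2+V.
\]
The right side contains no derivative of $w$, which is the simplest case of the form considered in \cite[Theorem 18]{K}. Its partial derivative with respect to $w$ involves $\ddot x^3$ only through the term $12\alpha\sigma\ddot x^3$, so it is generically nonzero. We can then solve for $w$, and $(\epsilon-W,x^1,x^2,x^3)$ is a flat output.

Thus two reductions linearize Example \ref{cubic}, while by Proposition \ref{notCFL} one cannot. It is conjectured in \cite[Section 4.7]{K} that dynamic feedback linearizable systems with symmetry are CFL. The example shows that this fails if the group is held fixed and no prolongation is allowed.

\subsection{Quadratic Sub-connections}
In degree two, the ruled manifold criterion turns out to be sufficient for abelian groups, under a transversality assumption. Here we allow the flat output to depend on $t$. The proof adapts Legendre's classical use of a Riccati equation to simplify a quadratic Lagrangian by a total derivative (compare \cite{W}).

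\begin{thm}\label{quadratic}
Let $d=2$ and $G=\R^r$. Suppose that $dF$ has rank $r$ at every nonzero real zero of $F$. Then the following are equivalent:
\begin{enumerate}
\item $\cH_G$ is flat on some nonempty open set;
\item $\cH_G$ is flat near each point of a dense open set;
\item the forms $F^1,\ldots,F^r$ have a common nonzero real zero.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (2) implies (1). Proposition \ref{ruled} shows that (1) implies (3), because the coefficient of $\lambda^2$ is $F(v)$. Assume now that $F(v)=0$ for some real $v\neq0$.

\textbf{Step 1: A subsystem on which $p^{[2]}$ is a total derivative.} Put $X=(z_0,\ldots,z_{k-1})$ and $u=z_k$, and write $\dot X=AX+Bu$. The quadratic part of $p^a$ is
\[
u^TF_au+2u^TL_aX+X^TQ_aX,
\]
with $F_a$ and $Q_a$ symmetric. The vectors $F_av$ are linearly independent. So, for symmetric matrices $P_1,\ldots,P_r$, the equations
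\begin{equation}\label{gain}
v^TF_aK=v^T(B^TP_a-L_a),\qquad 1\leq a\leq r,
\end{equation}
have a solution $K$ that is an affine function of the $P_a$. With this $K$, the system
\begin{equation}\label{riccati}
\dot P_a=Q_a+K^TL_a+L_a^TK+K^TF_aK-P_a(A+BK)-(A+BK)^TP_a
\end{equation}
has a symmetric analytic solution on an interval $I$ about any given time. We claim that
\begin{equation}\label{exact}
(p^a)^{[2]}=D_t(X^TP_aX)\qquad\text{whenever }u=KX+\lambda v.
\end{equation}
Indeed, the terms in $\lambda^2$ vanish because $F(v)=0$. The terms in $\lambda$ agree by (\ref{gain}), and the remaining terms agree by (\ref{riccati}).

\textbf{Step 2: New contact coordinates.} Let $\cK$ be the field of real meromorphic functions on $I$, and let $\pi:\R^m\to\R^{m-1}$ be a linear map with kernel $\R v$. The map $z\mapsto\pi(u-KX)$ is an $(m-1)\times m$ matrix $\mathcal L=\pi D_t^k+\cdots$ over $\cK[D_t]$. Column reduction by the Euclidean algorithm in this ring gives an invertible matrix $(\mathcal V\mid\mathcal V')$ whose first column satisfies $\mathcal L\mathcal V=0$. The leading coefficient of $\mathcal V$ is annihilated by $\pi$, so it is a nonzero multiple of $v$. Away from a discrete set of times, we may substitute $z=\mathcal Vw+\mathcal V'x$, with $w$ scalar.

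Let $H_az$ be the Euler--Lagrange expression of $(p^a)^{[2]}$. Then
\[
H_a=2(-1)^kF_aD_t^{2k}+\cdots
\]
is formally self-adjoint. By (\ref{exact}), $(p^a)^{[2]}$ becomes a total derivative when $z=\mathcal Vw$, and hence $\mathcal V^*H_a\mathcal V=0$. Integrate by parts the terms of $p^a$ that are linear in $w$, and absorb all total derivatives into the group coordinates. The system becomes
\begin{equation}\label{linear}
D_t\tilde\epsilon^a=b^aw+c^a,\qquad b^a=\mathcal V^*H_a\mathcal V'x+\beta^a(t),
\end{equation}
where $c^a$ depends only on $t$ and the jet of $x$.

\textbf{Step 3: A flat output.} Suppose that $\sum\gamma_ab^a=0$ for real constants $\gamma_a$, and put $H=\sum\gamma_aH_a$. Then $\mathcal V^*H(\mathcal V\mid\mathcal V')=0$, so $H\mathcal V=0$. The leading coefficient gives $\sum\gamma_aF_av=0$, and hence $\gamma=0$. Thus the $b^a$ are linearly independent over the constants of the differential field $\cK(x_0,x_1,\ldots)$. Their Wronskian is therefore nonzero on a dense open set.

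On this set, define a vector $\ell$ by $\ell\cdot D_t^jb=0$ for $j<r-1$ and $\ell\cdot D_t^{r-1}b=1$. Differentiation shows that $D_t^i\ell\cdot D_t^jb$ equals $0$ for $i+j<r-1$, and equals $(-1)^i$ for $i+j=r-1$. So $\ell,\ldots,D_t^{r-1}\ell$ are linearly independent. Put $\psi=\ell\cdot\tilde\epsilon$. Modulo functions of $t$ and the jet of $x$, equation (\ref{linear}) gives
\[
D_t^i\psi\equiv D_t^i\ell\cdot\tilde\epsilon\quad(i<r),\qquad D_t^r\psi\equiv D_t^r\ell\cdot\tilde\epsilon+(-1)^{r-1}w .
\]
These relations and their derivatives form an invertible triangular change of coordinates. Hence $(\psi,x)$ is a flat output. Since $I$ can be placed about any time, (2) follows.
\end{proof}

For example, if $r=1$ and $F$ is nondegenerate, then $\cH_G$ is generically flat exactly when $F$ is indefinite. For any $r$, a transversal real zero exists for a nonempty open set of $F$ as soon as $m\geq r+1$. The bound in Corollary \ref{limits}(3) is therefore sharp for $d=2$.

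\subsection{Final Thoughts and Open Questions}
For generic polynomial sub-connections of odd degree $d\geq3$, flatness depends on the number of controls. They are nowhere flat when $m\leq r(d-1)$, and they are flat on a nonempty open set when $m\geq m_0+r$. The gap between these bounds is very large. Already for $(d,k,r)=(3,1,1)$, our $m_0$ exceeds $10^{11}$.

\begin{Q}
How many controls are really needed? Is the number linear in $r$ for fixed $d$ and $k$, as Theorem \ref{quadratic} suggests?
\end{Q}

Our open sets can be placed over any state, but the construction uses large and rapidly varying controls. Corollary \ref{limits}(2) shows that some restriction on the controls is unavoidable.

\begin{Q}
For a generic polynomial sub-connection with many controls, near which jets is the system flat?
\end{Q}

In even degree, Corollary \ref{limits}(1) shows that a real hypothesis is needed. Theorem \ref{main} imposes one on all of $p^{[d]}$, whereas Theorem \ref{quadratic} involves only $F$.

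\begin{Q}
Does Theorem \ref{main} remain true if only the principal forms are required to vanish on $\Lambda$, possibly with a larger $N$?
\end{Q}

\end{document}
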